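# On how unpredictable agents with rational expectations must be in nearly zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Young showed that rational players with private payoffs cannot all learn to predict one another in certain nearly zero-sum games. We measure the error when the players have rational expectations. Take a two-person zero-sum game whose equilibria are all completely mixed, and add independent private perturbations that are small relative to both players' impatience. A player with discount factor δ and continuously distributed tastes for her own actions is then almost surely mispredicted, with a long-run mean square error of at least 1 − δ² times the variance of her equilibrium mixture. When one player's tastes are the only private information, we find the least possible error exactly, and the lower bound is asymptotically attained as δ → 1. In relative entropy, the least error is log(1/δ) times the dimension of a self-similar measure. It therefore depends on the arithmetic of δ. In matching pennies with such one-sided tastes, every equilibrium has error log 2 if δ ≤ 1/2, error log(1/δ) if δ > 1/2 is rational or transcendental, and error strictly below log(1/δ) if 1/δ is the golden ratio.

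## Randomness vs. Ignorance

There are two reasons why a player's next move may be uncertain. She may be tossing a coin, or she may be acting on information that others lack. Only the second is an obstacle to prediction, since a forecaster who announces the correct odds for a coin has made no mistake. How much of the apparent randomness of rational play is of each kind?

Foster and Young (1) proved that ignorance never disappears in slightly perturbed games such as matching pennies. Their theorem covers all beliefs and all discount factors, but it does not say which player errs or by how much. They single out rational expectations as a natural candidate for the best beliefs that players could hold. This article asks how good those beliefs are. We show that in their model, for small perturbations, both players err, and that at most a share δ² of the variance of a player's action is due to randomization. We then solve a one-sided version of the model exactly, which shows how far such a bound can be pushed.

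**An Example.** Write heads as +1 and tails as −1. If player 1 chooses $a$ and player 2 chooses $b$, she receives $ab+\theta a$ and he receives $-ab$. Her taste for heads, θ, is drawn once and known only to her. Put $w_t=(1-\delta)\delta^{t-1}$ and $Y=\sum_t w_ta^t$, where $a^t$ is her action in period $t$.

Fix a small ε > 0, and let player 2 lean against her record by choosing an action with mean $-\varepsilon\sum_{s<t}w_sa^s$ in period $t$. Her discounted payoff from a sequence of actions is then

$$\theta Y-\varepsilon\sum_{s<t}w_sw_ta^sa^t=\theta Y-\varepsilon Y^2/2+\text{constant}.$$

Thus she insists on hitting the target $Y=\theta/\varepsilon$, but does not care how she hits it. Suppose that θ/ε happens to have the distribution that $Y$ would have under fair coin tossing, which is called a Bernoulli convolution. She can then toss fair coins conditioned on hitting her target. To player 2 these look like ordinary fair coins, so he is indifferent, and we have an equilibrium.

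If δ < 1/2, the target determines the sequence. She never randomizes, and his forecast of 50–50 is wrong in every period. If δ > 1/2, many sequences hit the same target, and she does randomize. Intuitively, each period magnifies the remaining target by 1/δ, which forces her to disclose about log(1/δ) units of information about θ.

For special discount factors she discloses less. If 1/δ is the golden ratio, then $1=\delta+\delta^2$, so the blocks HTT and THH contribute exactly the same amount to $Y$. Such coincidences leave extra room for true randomization. We shall see that, for small tastes, these conclusions hold in every equilibrium and for every density of θ.

The closest earlier results are those of Jordan (2), who treated myopic players, and of Foster and Young (1). Jordan (3) also showed that rational expectations approach Nash equilibrium; Lemma 3 is a version of this, proved here for completeness. Kalai and Lehrer (4) obtain good prediction from a grain of truth, an assumption examined by Nachbar (5). Later positive results relax exact optimization (6, 7), work in a countable class of strategies (8), or concern other games (9). We know of no earlier work that determines the size of the error for forward-looking players. Harsanyi's purification theorem (10) attributes all mixing to ignorance, and it has been studied in repeated games with shocks redrawn every period (11). With a permanent taste, our example bears out Harsanyi's interpretation exactly when δ ≤ 1/2.

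Several of our tools come from elsewhere. The equilibrium construction is a discrete, discounted analogue of the insider-trading equilibria of Kyle (12) and Back (13), in the optimal transport form given by Back, Cocquemas, Ekren, and Lioui (14). The target resembles a discounted quota (15), and the player meets it by a random expansion in base 1/δ (16). The quadratic estimate behind Theorem 1 adapts the minimum-energy argument for stabilizing an unstable linear system (17). The facts about fractal dimension are quoted from refs. 18–22.

**The Learning Model.** The benchmark is a finite two-person zero-sum game with at least two actions per player, in which every Nash equilibrium has full support. Let $A$ be player 1's payoff matrix, normalized to have value zero. As we check below, both players have the same number $k$ of actions and the equilibrium $(\pi_1,\pi_2)$ is unique.

The actual payoffs, or *types*, are $u_1=A+\omega_1$ and $u_2=-A+\omega_2$. The matrices $\omega_1,\omega_2$ are independent, have entries in $[-\lambda/2,\lambda/2]$, and are drawn once. Player $j$ knows $u_j$, observes all past actions, and has discount factor $\delta_j\in[0,1)$. Discounted payoffs are normalized by the factor $1-\delta_j$. Throughout we assume

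$$\lambda\le c\,(1-\bar\delta),\qquad \bar\delta=\max(\delta_1,\delta_2),\tag{1}$$

where $c>0$ depends only on $A$ and is specified after Lemma 1. The realized stage game then has exactly one completely mixed equilibrium, $(q_1^*,q_2^*)$.

Player $j$ has *diffuse tastes* if $\omega_j(x)=\psi(x)+\theta(x_j)$, where θ vanishes at one reference action and its other $k-1$ coordinates have a joint density conditional on ψ. Two cases are of particular interest.

- In the *Foster–Young model*, all entries of $\omega_1$ and $\omega_2$ are i.i.d. with a density. A linear change of variables shows that both players have diffuse tastes.
- In the *taste model*, $\omega_2=0$ and player 1 has diffuse tastes with ψ = 0. Tastes are the direction of uncertainty on which the measure-zero argument in ref. 1 rests.

Let $h^t$ be the history through period $t$. Player $j$'s strategy $g_j$, measurable in her type, specifies her *intention* $q_j^t=g_j(h^{t-1};u_j)$, a mixed action. Her opponent's forecast is $p_j^t=p_j(h^{t-1})$. A *Bayesian equilibrium* consists of strategies and forecasts with two properties. Each strategy is optimal after every history, given the player's forecasts. Expectations are rational: $p_j^t=E[q_j^t\mid h^{t-1}]$ at all histories of positive probability. Such equilibria exist (3, 23).

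The likelihood of a history is a function of $u_1$ times a function of $u_2$, so the types remain independent given any history. Hence $p_j^t$ is also the distribution of $j$'s action given the history and the opponent's type and current action. In particular, a player's subjective expected payoff is her true expected payoff given her type.

**Prediction.** A *forecaster* of player $j$ is any sequence of mixed actions $f^t$ that are measurable functions of $h^{t-1}$ and the opponent's type. This includes the opponent, and also outside observers whose forecasts affect nobody. As in ref. 1, the error is $|f^t-q_j^t|^2$, in the Euclidean norm. We also use the relative entropy $D(q\|p)=\sum_aq_a\log(q_a/p_a)$.

Let $e(a)$ be the unit vector of action $a$. If $a$ has distribution $r$, then $e(a)$ has total variance $\operatorname{Var}(r)=1-|r|^2$.

To state the exact results, fix $\delta\in(0,1)$ and a completely mixed $r$. Let $\xi_1,\xi_2,\dots$ be i.i.d. actions with distribution $r$, and put

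$$Y=\sum_{n\ge1}w_n\,e(\xi_n),\qquad w_n=(1-\delta)\delta^{n-1}.$$

Let $\mu_{\delta,r}$ be the law of $Y$, and let $\rho(y)$ be the distribution of $\xi_1$ given $Y=y$. Define

$$M(\delta,r)=E|\rho(Y)-r|^2,\qquad L(\delta,r)=E\,D(\rho(Y)\|r).$$

Thus $L$ is the mutual information between $\xi_1$ and $Y$, which is the projection entropy of Feng and Hu (18). By their Theorem 2.8, the local dimension of $\mu_{\delta,r}$ exists and is almost everywhere equal to a constant $\dim\mu_{\delta,r}$, and

$$L(\delta,r)=\dim\mu_{\delta,r}\cdot\log(1/\delta)\le(k-1)\log(1/\delta).\tag{2}$$

**A Lower Bound and an Exact Formula.** The first result applies to both players in the Foster–Young model.

**Theorem 1.** *Assume condition 1, and let player $j$ have diffuse tastes. In every Bayesian equilibrium and for every forecaster, with probability one,*

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T|f^t-q_j^t|^2\ \ge\ (1-\delta_j^2)\operatorname{Var}(q_j^*).$$

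*The same bound holds with $q_j^*$ in place of $f^t$. If $\delta_j\le1/2$, then almost surely player $j$ never randomizes, and for $f^t=p_j^t$ the average converges to $\operatorname{Var}(q_j^*)$.*

This puts a number on both failures identified in ref. 1, the failure to predict and the failure to approach Nash equilibrium. The next theorem shows that, under the hypotheses of Theorem 1, neither the order of the bound nor its leading constant can be improved as $\delta_j\to1$.

**Theorem 2.** *Consider the taste model under condition 1, with $\delta=\delta_1>0$ and $\pi=\pi_1$.*

*(i) In every Bayesian equilibrium and every period, $p_1^t=\pi$ and*

$$E|q_1^t-p_1^t|^2\ge M(\delta,\pi),\qquad E\,D(q_1^t\|p_1^t)\ge\dim\mu_{\delta,\pi}\cdot\log(1/\delta).$$

*(ii) In some Bayesian equilibrium both bounds hold with equality in every period, and the time averages of the two errors converge almost surely to these values. If $k=2$, this is true in every Bayesian equilibrium.*

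*(iii) As $\delta\to1$, $M(\delta,\pi)=(1-\delta^2)\operatorname{Var}(\pi)+O((1-\delta)^2)$.*

In matching pennies, $\mu_{\delta,\pi}$ is an affine image of the law of $\sum\pm\delta^n$ with fair signs. For $\delta\in(1/2,1)$, this law has dimension 1 unless δ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. That is due to Hochman (19) for algebraic δ and to Varjú (20) for transcendental δ. The dimension is less than 1 if 1/δ is a Pisot number, that is, an algebraic integer greater than 1 whose other conjugates lie inside the unit circle (21). For the golden ratio it is about 0.9957 (22). Theorems 1 and 2 therefore give the following.

**Corollary.** *Consider the taste model for matching pennies under condition 1, with $\delta=\delta_1$. In every Bayesian equilibrium, the time average of $D(q_1^t\|p_1^t)$ converges almost surely to a number that depends only on δ. This number is*

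- *$\log2$ if $\delta\le1/2$;*
- *$\log(1/\delta)$ if $\delta>1/2$ is rational or transcendental;*
- *strictly less than $\log(1/\delta)$ if $\delta>1/2$ and $1/\delta$ is a Pisot number.*

*It is discontinuous at every δ of the last kind. Player 1 randomizes a positive fraction of the time if and only if $\delta>1/2$.*

The last sentence follows because a pure intention has error $\log2$, which exceeds the bound in Eq. 2 when δ > 1/2.

The exact constants remain lower bounds in two settings with private information on both sides.

**Theorem 3.** *Let $\delta=\delta_1>0$.*

*(i) In the Foster–Young model, write $\omega_j=\lambda\zeta_j$, and let $\lambda\to0$ with the discount factors and the law of $\zeta_j$ fixed. For any choice of Bayesian equilibria and every fixed $t$,*

$$\liminf_{\lambda\to0}E\,D(q_1^t\|p_1^t)\ge L(\delta,\pi_1).$$

*(ii) Assume condition 1. Let $k=2$, let $\omega_1$ be as in the taste model, and let $\omega_2$ have any distribution. In every Bayesian equilibrium, almost surely,*

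$$\liminf_{t\to\infty}E[D(q_1^t\|p_1^t)\mid h^{t-1}]\ge L(\delta,q_1^*).$$

*Both statements also hold for the squared error, with $M$ in place of $L$.*

Two limitations should be noted. Our results assume rational expectations, whereas ref. 1 allows any beliefs. Also, for δ > 1/2 we prove sharpness only in the taste model. When every payoff entry is private, a player may use her additional information to break ties, and we do not determine the exact error in that case.

**Proof of the Theorems.** For myopic players one argues that indifference has probability zero. The example shows that this is false for patient players. What survives is that a player is almost never indifferent about the *expected discounted frequencies* of her actions. Every coin toss displaces the frequencies that she still owes, and discounting magnifies the displacement, so she must keep biasing her play to correct it. The first three lemmas show that forecasts settle down and therefore cannot track these corrections.

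We use two standard facts. Time averages of bounded martingale differences tend to zero almost surely. If uniformly bounded variables $X_t$ tend to zero almost surely, then so does $E[X_t\mid h^t]$; we call this conditional dominated convergence.

**Lemma 1.** *The benchmark game is square and has a unique equilibrium. The map $d\mapsto Ad$ is a bijection from the vectors with coordinate sum zero onto $\{m:\pi_1\cdot m=0\}$. There is a constant $K$ such that, for all $d$ with coordinate sum zero,*

$$|d|\le K\max_a(Ad)_a,\qquad |d|\le K\max_b(-dA)_b.\tag{3}$$

*Proof.* Take any equilibrium $(\pi_1,\pi_2)$. Full support gives $A\pi_2=0$ and $\pi_1A=0$. If $d\neq0$ had sum zero and $Ad=0$, some $\pi_2+sd$ would be an optimal strategy without full support. So the map is injective, and its image lies in the stated hyperplane. Thus player 2 has no more actions than player 1. By symmetry the numbers are equal, and the map is onto.

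On that hyperplane, $\max_am_a$ is continuous, positively homogeneous, and positive for $m\ne0$. This gives the first inequality, and the second is symmetric. They imply that the optimal strategies are unique. ∎

Let $2\kappa$ be the smallest coordinate of $\pi_1$ and $\pi_2$, and set $c=\kappa/(2K)$.

Consider the zero-sum game with matrix $u_1$, and let $v(u_1)$ be its value. By Eq. 3 its optimal strategies lie within $K\lambda\le\kappa$ of $\pi_1$ and $\pi_2$, so they have full support. Hence player 1 has a mixed action that yields exactly $v(u_1)$ against every action, and player 2 has a mixed action $q_2^*$ against which every action yields $v(u_1)$. Since $\lambda\sqrt k\le1/K$, Eq. 3 also gives, for every mixed action β of player 2,

$$|\beta-q_2^*|\le2K\big[\max_au_1(a,\beta)-v(u_1)\big].\tag{4}$$

In particular $q_2^*$ is the only mixture that makes player 1 indifferent. The same applies to $u_2$ and $q_1^*$.

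**Lemma 2.** *In a Bayesian equilibrium every history $h$ has positive probability, and for $j=1,2$,*

$$|p_j(h)-\pi_j|\le\eta:=2K\lambda/(1-\bar\delta)\le\kappa.$$

*Proof.* The argument refines one in ref. 1. By symmetry suppose $\delta_1\le\delta_2$. Let $h$ have positive probability. Let $W_i(h)$ be the conditional expectation of the subsequent stream of benchmark payoffs $A(x^s)$, discounted with $\delta_i$. Put

$$\gamma_1(h)=\max_a(Ap_2(h))_a\ge0,\qquad\gamma_2(h)=\max_b(-p_1(h)A)_b\ge0.$$

Each type of player $i$ can play a benchmark best reply once and $\pi_i$ thereafter. Perturbations change any payoff by at most λ/2. Averaging her optimality condition over her types gives

$$W_1(h)\ge(1-\delta_1)\gamma_1(h)-\lambda,\qquad-W_2(h)\ge(1-\delta_2)\gamma_2(h)-\lambda.\tag{5}$$

Let $\alpha_0=(1-\delta_2)/(1-\delta_1)$ and $\alpha_n=\alpha_0(\delta_2-\delta_1)\delta_2^{n-1}$ for $n\ge1$. These weights are nonnegative and sum to one. Comparing coefficients shows that

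$$W_2(h)=\sum_{n\ge0}\alpha_nE[W_1(h_n)\mid h],$$

where $h_n$ is the history $n$ periods after $h$. The first inequality in Eq. 5 therefore yields $W_2(h)\ge(1-\delta_2)\gamma_1(h)-\lambda$. Adding the second gives $\gamma_1(h)+\gamma_2(h)\le2\lambda/(1-\delta_2)$, and Eq. 3 gives the bound at $h$.

Each action thus has probability at least κ after $h$. By induction every history has positive probability. ∎

For a given type, call the *loss* of action $a$ at $h$ the amount by which playing $a$ and then continuing optimally falls short of the optimum. The shortfall of any strategy of player $j$ is the expected sum over $n\ge0$ of $\delta_j^n$ times the loss incurred $n$ periods later.

**Lemma 3.** *In a Bayesian equilibrium, $p_j^t\to q_j^*$ almost surely.*

*Proof.* Take $j=2$. Let $R_h(u_1)\ge0$ be the shortfall of type $u_1$ if, from $h$ on, she uses $p_1$ as her strategy against $p_2$. Let $Z$ be the vector of $\delta_1$-discounted frequencies of action pairs after period $t$. Put $\bar u^t=E[u_1\mid h^t]$, which converges almost surely to the expectation $\bar u^\infty$ of $u_1$ given the entire play.

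Given $h^t$, her equilibrium payoff averages to $E[u_1\cdot Z\mid h^t]=E[\bar u^\infty\cdot Z\mid h^t]$. Her payoff from $p_1$ averages to $\bar u^t\cdot E[Z\mid h^t]$. By conditional dominated convergence,

$$E[R_{h^t}(u_1)\mid h^t]=E[(\bar u^\infty-\bar u^t)\cdot Z\mid h^t]\to0\quad\text{a.s.}\tag{6}$$

The strategy $p_1$ gives each action probability at least κ. Over the next $m$ periods, any other strategy therefore incurs at most $\kappa^{-m}$ times its expected losses. So every strategy has shortfall at most $\kappa^{-m}R_h(u_1)+C\delta_1^m$, where $C$ bounds the range of the payoffs.

Apply this to the stationary strategy that always yields $v(u_1)$. She could improve on it by first playing a best reply once. By Eq. 4,

$$\frac{1-\delta_1}{2K}\,|p_2(h)-q_2^*|\le\kappa^{-m}R_h(u_1)+C\delta_1^m.$$

Take conditional expectations, use Eq. 6, and then let $m\to\infty$. We obtain $E[\,|p_2^{t+1}-q_2^*|\mid h^t]\to0$ almost surely. Hence $p_2^{t+1}$ has the same almost sure limit as the martingale $E[q_2^*\mid h^t]$. Since also $E|p_2^{t+1}-q_2^*|\to0$, that limit is $q_2^*$. ∎

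**Lemma 4.** *Let player $j$ have diffuse tastes, and let $i$ be her opponent. Let $z(h)$ be the vector of expected discounted frequencies of her actions after $h$, given her type. For almost every type, every $h$, and every action $a$ that she uses with positive probability at $h$,*

$$z(h)=(1-\delta_j)e(a)+\delta_j\sum_bp_i(h)_b\,z(h,a,b).\tag{7}$$

*Proof.* Fix $h$ and ψ. The payoff of any strategy is affine in θ, and its slope is the strategy's expected discounted frequency vector, with the reference coordinate omitted. The optimal payoff is therefore convex in θ, and the slope of every optimal strategy is a subgradient.

A convex function is differentiable almost everywhere, and there are countably many histories. So for almost every type and every $h$, all optimal strategies have the same frequency vector. Playing $a$ and then following $g_j$ is optimal, and its frequency vector is the right side of Eq. 7. ∎

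*Proof of Theorem 1.* Drop the subscript $j$. Let $e^t$ be the unit vector of her action in period $t$, let $z^t=z(h^{t-1})$, and let $E_t$ denote expectation given her type and $h^{t-1}$. Fix a point $r$ of the simplex and put $d^t=z^t-r$. Eq. 7 says that

$$\delta\,E_t[d^{t+1}\mid e^t]=d^t-(1-\delta)(e^t-r).$$

By Jensen's inequality,

$$\delta^2E_t|d^{t+1}|^2\ge|d^t|^2-2(1-\delta)\,d^t\cdot(q^t-r)+(1-\delta)^2E_t|e^t-r|^2.$$

The cross term satisfies

$$2(1-\delta)\,d^t\cdot(q^t-r)\le(1-\delta^2)|d^t|^2+\frac{1-\delta}{1+\delta}|q^t-r|^2.$$

Combining the two inequalities gives

$$|q^t-r|^2-(1-\delta^2)E_t|e^t-r|^2\ \ge\ \frac{\delta^2(1+\delta)}{1-\delta}\Big(|d^t|^2-E_t|d^{t+1}|^2\Big).$$

Removing the conditional expectations changes each side by a bounded martingale difference, and the right side then telescopes. Hence, almost surely,

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\Big(|q^t-r|^2-(1-\delta^2)|e^t-r|^2\Big)\ge0.$$

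This holds simultaneously for all rational $r$. The summands are uniformly Lipschitz in $r$, so it holds for all $r$, including the random point $q^*$.

The vectors $e^t-p^t$ are martingale differences for the public history. By Lemma 3 the average of $e^t$ tends to $q^*$, so the average of $|e^t-q^*|^2=1-2e^t\cdot q^*+|q^*|^2$ tends to $\operatorname{Var}(q^*)$. This proves the bound with $q^*$ in place of $f^t$, and by Lemma 3 also for $f^t=p^t$.

For a general forecaster, write

$$(f^t-p^t)\cdot(q^t-p^t)=(f^t-p^t)\cdot(e^t-p^t)-(f^t-p^t)\cdot(e^t-q^t).$$

The first term on the right is a martingale difference given the history and the opponent's type. The second is one given the history and both types. Their averages vanish, so the average of $|f^t-q^t|^2$ equals that of $|f^t-p^t|^2+|p^t-q^t|^2$ up to $o(1)$. The bound follows.

Finally, suppose she uses two actions $a\ne a'$ at $h$. By Eq. 7 both coordinates of $z(h)$ are at least $1-\delta$, which is impossible if δ < 1/2. If δ = 1/2, then $z(h)=(e(a)+e(a'))/2$, and Eq. 7 shows that after playing one of these actions she plays the other forever. By Lemma 2, an eventually constant sequence of actions has probability zero. So for δ ≤ 1/2 we have $q^t=e^t$ almost surely, and the average of $|p^t-q^t|^2$ tends to $\operatorname{Var}(q^*)$. ∎

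The next lemma says that a player who knows $Y$ in advance must have intentions at least as variable as $\rho(Y)$.

**Lemma 5.** *For each $n$, let $q_n$ be the conditional distribution of an action $a_n$ given some information that determines a random vector $y_n$. If $(y_n,a_n)$ converges in law to $(Y,\xi_1)$, then for every continuous convex $F$ on the simplex,*

$$\liminf_nE\,F(q_n)\ge E\,F(\rho(Y)).$$

*Proof.* Let $F^*(s)=\max_q[s\cdot q-F(q)]$, a Lipschitz function. For any bounded continuous vector function $s(\cdot)$,

$$E\,F(q_n)\ge E[s(y_n)\cdot e(a_n)-F^*(s(y_n))]\longrightarrow E[s(Y)\cdot\rho(Y)-F^*(s(Y))].$$

By approximation in $L^1$, the resulting lower bound extends to bounded measurable $s(\cdot)$. Its supremum over these is $E\,F(\rho(Y))$, by convex duality and monotone convergence. ∎

We now construct the informed player's strategy. Write $\mu=\mu_{\delta,\pi}$ with $\pi=\pi_1$, and identify points of the simplex with their $k-1$ nonreference coordinates. We use Brenier's theorem (24) in the following form. If θ is a bounded random vector with a density, there is a finite convex function φ whose gradient τ carries the law of θ to μ. Among all joint distributions of $(\theta,Y)$ with these marginals, $E[\theta\cdot Y]$ is maximized by $Y=\tau(\theta)$ and by no other.

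The *target strategy* starts from $y^1=\tau(\theta)$, draws $a^t$ from $\rho(y^t)$, and sets

$$y^{t+1}=[y^t-(1-\delta)e(a^t)]/\delta.$$

For any sequence of actions of player 1, write $Y^t=\sum_{n\ge1}w_ne(a^{t+n-1})$. These sums obey the same recursion. If the actions are i.i.d. with distribution π, then $Y^1$ has law μ, and $a^t$ has distribution $\rho(Y^t)$ given $Y^1,a^1,\dots,a^{t-1}$. The target strategy generates this same process. Consequently, under the target strategy, her actions are unconditionally i.i.d. with distribution π, and $Y^t=y^t$ almost surely. Since she ignores player 2, the rational forecast of her action is always π, whatever his strategy.

*Proof of Theorem 2.* We first build an equilibrium around the target strategy. Put

$$\Phi(y)=\max\{\vartheta\cdot y-\varphi(\vartheta):\vartheta\in[-\lambda/2,\lambda/2]^{k-1}\}.$$

For almost every θ,

$$\theta\cdot y-\Phi(y)\le\varphi(\theta)\ \text{ for all }y,\ \text{ with equality at }y=\tau(\theta).\tag{8}$$

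Let $\Phi_t(a^1,\dots,a^t)$ be the expectation of $\Phi(Y^1)$ when the first $t$ actions are as listed and the rest are i.i.d. with distribution π. Define

$$m^t_a=[\Phi_t(a^1,\dots,a^{t-1},a)-\Phi_{t-1}(a^1,\dots,a^{t-1})]/w_t.$$

Then $\pi\cdot m^t=0$. Changing the action in period $t$ changes $\Phi(Y^1)$ by at most $\lambda w_t$, so $|m^t_a|\le\lambda$. By Lemma 1 there is a vector $\beta^t$ with coordinate sum one such that $A\beta^t=-m^t$ and $|\beta^t-\pi_2|\le K\lambda\le\kappa$. It is a completely mixed action. Let player 2 use it in period $t$.

Against this strategy, player 1's discounted benchmark payoff has the same expectation as $-\sum_t(\Phi_t-\Phi_{t-1})$. Since Φ is continuous, this sum equals $\Phi_0-\Phi(Y^1)$ along every sequence. So any strategy gives type θ the payoff

$$E[\theta\cdot Y^1-\Phi(Y^1)]+\Phi_0.$$

By Eq. 8 the target strategy is optimal for almost every type, and hence remains optimal at every history that the type reaches with positive probability. At all other histories, and for the exceptional types, assign an optimal continuation. Player 2 always forecasts π, so all his strategies yield zero. This is a Bayesian equilibrium.

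In it, $q_1^t=\rho(Y^t)$ is a fixed function of a shifted i.i.d. sequence. The expected errors are $M(\delta,\pi)$ and $L(\delta,\pi)$ in each period, and the ergodic theorem gives the almost sure limits. With Eq. 2, this proves the first sentence of (ii).

Now take any Bayesian equilibrium. Player 2 has a single type, so by Lemma 2 he uses every action at every history. All his losses vanish, and all his strategies are optimal. Repeating $\pi_2$ yields zero, whereas a best reply followed by $\pi_2$ yields $(1-\delta_2)\gamma_2(h)$. Thus $\gamma_2(h)=0$, and $p_1(h)=\pi$ by Eq. 3.

It follows that $Y^1$ has law μ and that player 1's expected benchmark payoff is zero. Her ex ante payoff is $E[\theta\cdot Y^1]$. The target strategy would also have expected benchmark payoff zero, and would give her $E[\theta\cdot\tau(\theta)]$. Optimality and the uniqueness in Brenier's theorem force $Y^1=\tau(\theta)$ almost surely. Hence θ and $h^{t-1}$ determine $Y^t$. The pair $(Y^t,a^t)$ has the law of $(Y,\xi_1)$, so Lemma 5, applied to a constant sequence, proves (i).

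Suppose $k=2$. The measure μ has no atoms. Otherwise its finitely many atoms of largest mass would be mapped among themselves by both expansions $y\mapsto[y-(1-\delta)e(a)]/\delta$, which is impossible because these have different fixed points. The function τ is monotone, so only countably many of its values have more than one preimage. Therefore $Y^1$ determines θ almost surely, and conditioning on $(\theta,h^{t-1})$ is the same as conditioning on $(Y^t,h^{t-1})$. Her actions from period $t$ on are independent of $h^{t-1}$, so $q_1^t=\rho(Y^t)$. This completes (ii).

For (iii), put $\varepsilon=1-\delta$ and $\ell=\pi+(1+\delta)(Y-\pi)$. Since $\sum w_n^2=(1-\delta)/(1+\delta)$ and $\rho(Y)=E[e(\xi_1)\mid Y]$,

$$E|\ell-\pi|^2=E[(\rho(Y)-\pi)\cdot(\ell-\pi)]=(1-\delta^2)\operatorname{Var}(\pi).$$

Hence $M=(1-\delta^2)\operatorname{Var}(\pi)+E|\rho(Y)-\ell|^2$, and it remains to bound the last term.

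Let $s_a=(\ell_a-\pi_a)/\pi_a$ and $S=(1-\delta^2)(k-1)$. The vector $s$ is bounded uniformly in δ, and $\pi\cdot s=0$. Independence of the $\xi_n$ gives

$$\sum_a\pi_aEs_a^2=E[\rho(Y)\cdot s]=S,\qquad Es_a^3=O(\varepsilon^2),\qquad Es_a^4=O(\varepsilon^2).$$

Put $N=\sum_a\pi_a\exp(s_a)$ and $\tilde\rho_a=\pi_a\exp(s_a)/N$. Taylor expansion gives $E\log N\le EN-1=S/2+O(\varepsilon^2)$. By Eq. 2,

$$E\,D(\rho(Y)\|\tilde\rho)=L-S+E\log N\le(k-1)\log(1/\delta)-S/2+O(\varepsilon^2)=O(\varepsilon^2).$$

Pinsker's inequality yields $E|\rho(Y)-\tilde\rho|^2=O(\varepsilon^2)$. Finally $\tilde\rho=\ell+O(|s|^2)$, so $E|\tilde\rho-\ell|^2=O(\varepsilon^2)$ as well. ∎

*Proof of Theorem 3.* (i) Let $a_0$ be the reference action, and put $\theta(a)=\zeta_1(a,\pi_2)-\zeta_1(a_0,\pi_2)$. Its nonreference coordinates have a density that does not depend on λ. Let τ be its Brenier map to μ. By Lemma 2, the ex ante payoff of any strategy against $p_2$ is

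$$B+\lambda\big(E[\theta\cdot Y^1]+E\zeta_1(a_0,\pi_2)+O(\eta)\big),\tag{9}$$

where the expected benchmark payoff $B$ depends only on the unconditional law of play.

Consider this deviation. Player 1 privately generates a sequence $\tilde a^t$ by the target strategy. At history $h$ she converts $\tilde a^t$ into her actual action by a random map that carries π to $p_1(h)$ and changes the action with probability $O(\eta)$. The history $h^{t-1}$ is generated from $\tilde a^1,\dots,\tilde a^{t-1}$ and independent randomizations, so it is independent of $\tilde a^t$. Her action therefore has distribution $p_1(h)$ given $h$. The unconditional law of play is as in equilibrium, and so is $B$.

The deviation achieves $E[\theta\cdot Y^1]=E[\theta\cdot\tau(\theta)]+O(\eta)$. By Eq. 9, the equilibrium must satisfy

$$E[\theta\cdot Y^1]\ge E[\theta\cdot\tau(\theta)]-O(\eta).$$

As λ → 0, her actions converge in law to an i.i.d. sequence with distribution π. Every limit point of the law of $(\theta,Y^1)$ is thus an optimal coupling, so $(\theta,Y^1)$ converges in law to $(\theta,\tau(\theta))$. For any bounded continuous τ′, it follows that $\limsup E|Y^1-\tau(\theta)|\le2E|\tau(\theta)-\tau'(\theta)|$. Hence $E|Y^1-\tau(\theta)|\to0$.

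The vector $\hat y=\delta^{1-t}[\tau(\theta)-\sum_{s<t}w_se(a^s)]$ is determined by her type and $h^{t-1}$, and $\hat y-Y^t\to0$ in probability. So $(\hat y,a^t)$ converges in law to $(Y,\xi_1)$, and Lemma 5 applies with $F=D(\cdot\|\pi)$ and $F=|\cdot-\pi|^2$. Replacing π by $p_1^t$ changes either error by $O(\eta)$.

(ii) Identify her actions with 0 (the reference action) and 1, and mixed actions with points of $[0,1]$. Then $z(h)$ is a nondecreasing function of θ, since it is a subgradient of a convex function. Fix $r\in(0,1)$. Let $d(h)$ be the $L^1$ distance between the quantile function of $z(h)$ given $h$ and that of $\mu_{\delta,r}$. Equivalently, $d(h)$ is the least value of $E|z(h)-Y|$ over all couplings.

The posterior distribution of θ after $(h,a,b)$ does not depend on $b$, and every $z(h,a,b)$ is nondecreasing in θ. So Eq. 7 is also an identity between quantile functions, conditional on $(h,a)$. The law of $z(h)$ given $(h,a)$ is therefore within distance $\delta\sum_bp_2(h)_b\,d(h,a,b)$ of the law of $Y$ given $\xi_1=a$.

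Given $h^{t-1}$, we can thus couple $(z^t,a^t)$ with $(Y,\xi_1)$ so that the actions differ with probability $|p_1^t-r|$ and

$$d(h^{t-1})\le E|z^t-Y|\le|p_1^t-r|+\delta E[d(h^t)\mid h^{t-1}].$$

Iterating, the right side is at most

$$\frac{1}{1-\delta}\Big(|p_1^t-r|+E\big[\sup_n|p_1^{t+n}-p_1^t|\ \big|\ h^{t-1}\big]\Big).$$

This holds for every $r$. By Lemma 3 and conditional dominated convergence, on almost every path it tends to zero when $r$ is that path's value of $q_1^*$. Along such a path, the conditional law of $(z^t,a^t)$ given $h^{t-1}$ converges to the law of $(Y,\xi_1)$. Lemma 5 applied to these conditional laws, together with $p_1^t\to r$, proves (ii). ∎
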